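# Efficient Estimation and Exact Inference for Peer Effects in Large Randomly Formed Groups with Group Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the linear-in-means model with endogenous and contextual peer effects, additive unobserved group effects, and random assignment to groups of sizes $m_r\ge4$. For many large groups with i.i.d. group effects, we derive the semiparametric efficiency bound when the distributions of both error components are unknown, under fourth moment and Fisher information conditions. The information has two terms. One comes from variation in group size. The other needs no such variation, and is nonsingular unless individual heterogeneity follows a homoscedastic Gaussian linear regression.

We construct a permutation confidence set that is valid in finite samples for all error distributions and all values of the group effects. In large groups, if $H=\sum_r1/m_r$ diverges and the information is nondegenerate, this set is asymptotically the efficient Wald ellipsoid and the associated estimator attains the bound. If $H$ has a finite positive limit, related permutation tests attain the power envelope pointwise. For arbitrary group sizes the optimal rate is $H^{-1/2}$, outside the Gaussian linear case and provided group effects have finite variance. The efficiency constant for bounded groups is not obtained.

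## 1 Introduction

The outcomes of classmates, roommates and co-workers move together. This may be because they influence one another, or because they share something, such as a teacher. Telling these explanations apart, and separating the response to peers' outcomes from the response to their characteristics, is the problem posed by Manski (1993). Forming groups at random removes sorting, but shared group effects remain.

Lee (2007), Graham (2008) and Kuersteiner, Prucha and Zeng (2023, henceforth KPZ) deal with group effects by comparing groups of different sizes or types. KPZ place these methods in one class of estimators based on first and second moments. They show that the Gaussian quasi-maximum likelihood estimator is the best member of the class when errors are normal.

Two questions remain. The first is how precisely peer effects can be estimated when the error distributions are unknown. The second is how to obtain reliable tests. In KPZ's simulations with classroom-sized groups and no exclusion restriction (their Table 4), a 5% Wald test for the endogenous effect has size 23% with 50 groups and 11% with 1,600 groups.

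This paper answers the first question for large groups, and shows that a single procedure answers both. We maintain additive group effects and random assignment to $R$ groups of sizes $m_r\ge4$. Let

$$N=\sum_r m_r,\qquad H=\sum_r\frac1{m_r},\qquad H_w=H-\frac{R^2}{N}\ \ge 0 .$$

The quantity $H_w$ vanishes exactly when all groups have the same size. Results 2–4 below also assume i.i.d. group effects and the moment and smoothness conditions of Section 4.

1. **Exact inference.** We give a confidence set whose coverage is guaranteed in finite samples. It needs no moment, smoothness or identification condition, and the group effects may be arbitrary fixed numbers.

2. **The efficiency bound.** With many large groups, the information matrix is a within-group term of order $H_w$ plus a between-group term of order $H$. The second term is nonsingular unless individual heterogeneity is linear in the covariates with independent normal noise. Outside that case, endogenous and contextual effects can be estimated separately with equal group sizes and no excluded instrument.

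3. **Attainment.** If $H\to\infty$ and the information is nondegenerate, the exact confidence set is asymptotically the efficient ellipsoid, and the associated estimator attains the bound. If $H$ has a finite positive limit, exact tests attain the power envelope against any chosen alternative. In large groups, finite-sample validity and protection against fixed group effects therefore have no first-order cost.

4. **Arbitrary group sizes.** Outside the Gaussian linear case, and with finite-variance group effects, the optimal rate is $H^{-1/2}$ for every sequence of group sizes, bounded or not.

The closest efficiency result is Robinson (2010), who constructs adaptive estimators for spatial autoregressions with independent innovations and no group effects. Lee (2007) shows that large groups slow the convergence of his within estimator. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study related slow rates in dense networks without group effects. Zeng (2026) dispenses with group size variation, but her covariance restriction excludes shocks at the level of the peer group.

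On the inference side, Hillier and Martellosio (2018) obtain exact results for group interaction models from assumptions on the error distribution. Li et al. (2019) and Basse et al. (2024) develop randomization inference for the effects of peers' observed attributes, rather than for an endogenous effect. We know of no earlier semiparametric efficiency bound for peer effects in the presence of group effects.

Several of our tools are borrowed. That non-normality can replace an instrument goes back to Reiersøl (1950); see also Bickel and Ritov (1987), Lewbel (1997) and Bonhomme and Robin (2009). The Gaussian exception is a version of the theorem of Kagan, Linnik and Rao (1965). Imbens and Rosenbaum (2005) use permutation inference with weak instruments, and Hallin and Werker (2003) connect invariance with semiparametric efficiency. We estimate score functions by the method of Cox (1985) and Hyvärinen (2005).

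Section 2 explains the idea without covariates. Section 3 gives the general model and the procedure, and Section 4 states the results. Section 5 evaluates the bound numerically and Section 6 concludes. Proofs are in the appendix.

## 2 Peer Effects without Covariates

Consider

$$y_{ir}=\lambda\bar y_{(-i)r}+\alpha_r+\epsilon_{ir},$$

where $\bar y_{(-i)r}$ is the mean outcome of the other members of group $r$. The $\epsilon_{ir}$ are i.i.d. with mean zero, variance $\sigma_\epsilon^2$ and density $f$, and are independent of the group effects.

For distinct members $i,j,l$, the difference $y_{jr}-y_{lr}$ is proportional to $\epsilon_{jr}-\epsilon_{lr}$. It is therefore independent of the composite error $\alpha_r+\epsilon_{ir}$. Every function of the differences among a person's peers is a valid instrument for their mean outcome.

The strength of these instruments depends on how well the differences predict the group mean $\bar\epsilon_r$. Let $\rho=-f'/f$ and $I=E\rho^2$. In a large group, an efficient location estimator has error close to $\bar\rho_r/I$, where $\bar\rho_r$ is the group mean of $\rho(\epsilon_{ir})$. The gap between the sample mean and that estimator depends only on differences. It is approximately $\bar\epsilon_r-\bar\rho_r/I$, with variance $(\sigma^2_\epsilon-1/I)/m_r$. For Laplace errors, the instrument is the mean minus the median.

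Theorems 4.2 and 4.3 show that the information about $\lambda$ in large groups is

$$K\,H_w+\frac{J_\alpha}{(1-\lambda)^2}\Big(\sigma_\epsilon^2-\frac1I\Big)H. \tag{1}$$

Here $K$ is the Fisher information for the scale of $\epsilon$ when its location is unknown, and $J_\alpha$ is the Fisher information for the location of $\alpha$. The first term is the efficient version of Lee's comparison of within-group dispersion across sizes. The second is proportional to the slack in the Cramér–Rao inequality for the sample mean, which is zero only for normal errors.

The same independence yields exact tests. A few members of each group can be set aside to measure $\alpha_r$. Differences among the remaining members can then be permuted across groups without changing the distribution of the data. In large groups, the members set aside are a vanishing share of the sample.

## 3 General Model

We observe outcomes $y_{ir}$, individual covariates $x_{ir}\in\mathbb R^{d-1}$ and group covariates $q_r$. Either set of covariates may be absent. The model is

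$$y_{ir}=\lambda\bar y_{(-i)r}+\delta'\bar x_{(-i)r}+\alpha_r+\epsilon_{ir}. \tag{2}$$

The term $\epsilon_{ir}$ includes the effect of a person's own covariates and may depend on them in any way. Likewise $\alpha_r$ includes the effect of $q_r$. KPZ's specification with one group type, and with the same covariates entering individually and contextually, is the case in which both effects are linear.

Write $z_{ir}=(\epsilon_{ir},x_{ir}')'$, $w_{ir}=(y_{ir},x_{ir}')'$ and $\theta=(\lambda,\delta')'$. The true value $\theta_0$ lies in a compact set $\Theta\subset(-1,1)\times\mathbb R^{d-1}$. Throughout, $R\ge2$ and $\underline m=\min_r m_r\ge4$. Let $e_1$ be the first unit vector and $\mathrm{Id}$ the identity matrix, and put

$$\gamma=\frac1{1-\lambda},\qquad \tau=\gamma\theta,\qquad \dot\tau=\frac{\partial\tau}{\partial\theta'}=\gamma(\mathrm{Id}+\tau e_1').$$

A subscript $0$ denotes evaluation at $\theta_0$. With $v_r=\gamma_0\alpha_r$, the reduced form is

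$$y_{ir}=v_r+\epsilon_{ir}+\tau_0'\bar z_r-\frac{\theta_0'(z_{ir}-\bar z_r)}{m_r-1+\lambda_0}. \tag{3}$$

**Assumption 1.** Conditional on $(\alpha_r,q_r)_{r\le R}$, the $N$ vectors $z_{ir}$ are exchangeable.

This holds when a fixed population is assigned to the positions $(i,r)$ completely at random. The group effects may be related to group size and to $q_r$.

The procedure has three steps, carried out for each candidate $\theta$.

**Blocks.** Let $b=\lfloor\sqrt{\underline m}\rfloor$. Using the position labels, divide group $r$ into $\lfloor m_r/b\rfloor-1$ *blocks* of $b$ members and a remainder $A_r$, called the *anchor*. The anchor has between $b$ and $2b-1$ members. Let $n_r$ be the number of block members in group $r$, and $M$ the total number of blocks.

With residuals $u_{ir}(\theta)=y_{ir}-\theta'\bar w_{(-i)r}$, define

$$V_r(\theta)=\big(\gamma\,\bar u_{A_r}(\theta),\,q_r'\big)',\qquad \hat z_{ir}(\theta)=\big(u_{ir}(\theta)-\bar u_B(\theta),\,x_{ir}'\big)'\quad\text{for } i \text{ in block } B.$$

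Bars denote averages over the indicated set. The *record* of a block is the list of its $b$ vectors $\hat z_{ir}(\theta)$.

**Scores.** In each dimension, fix a dense sequence of frequencies $\omega_j$ with $|\omega_j|\le j$. Let $k=\lceil\log\min(R,\underline m)\rceil$ and $\phi(\xi)=(\cos\omega_j'\xi,\ \sin\omega_j'\xi)_{j\le k}$. The symbol $\partial$ denotes differentiation in the first coordinate.

For a sample of points $\xi$, let $\bar\phi$, $\hat D_0$ and $\hat D_1$ be the sample means of $\phi$, $\partial\phi$ and $(\partial\phi)\xi'$. Let $\hat\Sigma$ be the sample covariance matrix of $\phi$ plus $k^{-1}\mathrm{Id}$. With the convention $1/0=0$, set

$$\hat\rho=\hat D_0'\hat\Sigma^{-1}(\phi-\bar\phi),\qquad \hat I=\hat D_0'\hat\Sigma^{-1}\hat D_0,\qquad \hat\mu=\hat D_1'\hat\Sigma^{-1}\hat D_0/\hat I,$$

$$\hat\kappa=\hat D_1'\hat\Sigma^{-1}(\phi-\bar\phi)-\hat\mu\hat\rho,\qquad \hat\eta(\xi)=\xi-e_1\hat\rho(\xi)/\hat I. \tag{4}$$

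Compute $\hat\kappa$ and $\hat\eta$ from the pooled sample of all $\hat z_{ir}(\theta)$. Let $\hat s$ be the function $\hat\rho$ computed from the sample of $V_r(\theta)$. Denote the sample variances of $\hat\kappa,\hat\eta,\hat s$ by $\hat K,\hat S,\hat J$.

**Statistics.** Let $[\psi]_r$ be the average of $\psi(\hat z_{ir}(\theta))$ over the block members of group $r$. Define

$$\hat X_w(\theta)=-\sum_r[\hat\kappa]_r,\qquad \hat X_b(\theta)=\sum_r\hat s(V_r(\theta))\,[\hat\eta]_r,\qquad \hat\Delta(\theta)=\hat X_w+\dot\tau'\hat X_b,$$

$$\hat\Gamma(\theta)=H_w\hat K+H\hat J\,\dot\tau'\hat S\dot\tau,\qquad T(\theta)=\hat\Delta'\hat\Gamma^{+}\hat\Delta,$$

where $+$ denotes the Moore–Penrose inverse.

A permutation $\pi$ reassigns the $M$ records to the $M$ block positions and leaves the $V_r$ in place. It does not change the fitted functions or $\hat\Gamma$. Let $p(\theta)$ be the fraction of permutations for which $T^\pi(\theta)\ge T(\theta)$. For a level $p_0\in(0,1)$, the confidence set is

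$$\mathcal C=\{\theta\in\Theta:p(\theta)>p_0\}.$$

The estimator $\hat\theta$ is any measurable point of $\Theta$ with $|\hat\Delta(\hat\theta)|\le\inf_\Theta|\hat\Delta|+1$. No preliminary estimator is needed.

## 4 Theoretical Results

**Theorem 4.1 (Exact coverage).** *Under Assumption 1, $\Pr(\theta_0\in\mathcal C)\ge1-p_0$. The same holds if $T$ is replaced by any other function of the $V_r$ and the records.*

The efficiency results are stated in the random effects model. Limits are taken along a sequence of designs $(m_1,\dots,m_R)$, with $\theta_0$ and the distributions held fixed.

**Assumption 2.** The $z_{ir}$ are i.i.d., with $E|z|^4<\infty$ and nonsingular variance. The pairs $(\alpha_r,q_r)$ are i.i.d. and independent of all $z_{ir}$.

We normalize $Ez=0$ by absorbing the means into $\alpha_r$. Appendix A shows that this changes none of the statistics.

**Assumption 3.** The conditional densities $f(\epsilon\mid x)$ and $g(v\mid q)$ exist and are absolutely continuous in their first arguments. The scores $\rho=-\partial f/f$ and $s=-\partial g/g$ satisfy $E[\rho^2(1+|z|^2)]<\infty$ and $Es^2<\infty$.

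**Assumption 4.** $\underline m\to\infty$, $\max_r m_r/N\to0$ and $\liminf H>0$.

Group sizes may grow arbitrarily slowly, and they need not be of the same order. Define

$$I=E\rho^2,\qquad \mu=E[\rho^2z]/I,\qquad \kappa=\rho\,(z-\mu)-e_1,\qquad \eta=z-e_1\rho/I,$$

$$J=Es^2,\qquad K=\operatorname{Var}\kappa,\qquad S=\operatorname{Var}\eta .$$

The information matrix is $\Gamma_0=\Gamma(\theta_0)$, where

$$\Gamma(\theta)=H_wK+HJ\,\dot\tau'S\dot\tau. \tag{5}$$

Without covariates this is (1). We call $z$ *Gaussian linear* if, for some $\beta$, the variable $\epsilon-\beta'x$ is normal and independent of $x$.

**Lemma 4.1.** *Under Assumptions 2 and 3, $I>0$, $J>0$ and $K$ is positive definite. Moreover $S=\operatorname{Var}z-e_1e_1'/I$, and $S$ is singular if and only if $z$ is Gaussian linear.*

Thus nonlinearity or heteroscedasticity in a person's own covariates serves as well as non-normality. The next assumption makes all eigenvalues of $\Gamma(\theta)$ of exact order $H$.

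**Assumption 5.** $H\to\infty$ and $\theta_0$ is interior to $\Theta$. Either $z$ is not Gaussian linear, or $\liminf H_w/H>0$.

The lower bound uses an explicit submodel. Put $t=\theta-\theta_0$ and $c=R/N$. Let $\mathbb P_\theta$ be the law of the data when (2) holds with parameter $\theta$, group effects $(1-\lambda)v_r$ and individual terms $\epsilon_{ir}+c\,t'z_{ir}$. Here $(v_r,q_r)$ and $z_{ir}$ keep their true distributions, so $\mathbb P_{\theta_0}$ is the true law. With $s_r=s(v_r,q_r)$, let

$$X_w=\sum_r\Big(c-\frac1{m_r}\Big)\sum_i\kappa(z_{ir}),\qquad X_b=\sum_r\frac{s_r}{m_r}\sum_i\eta(z_{ir}).$$

**Theorem 4.2 (Efficiency bound).** *Suppose Assumptions 2–4 hold.*

*(a) Under $\mathbb P_{\theta_0}$, the bounded Lipschitz distance between the law of $H^{-1/2}(X_w,X_b)$ and $N\big(0,\operatorname{diag}(H_wK/H,\ JS)\big)$ tends to zero. For every sequence $\theta\in\Theta$ with $H|t|^2=O(1)$,*

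$$\log\frac{d\mathbb P_\theta}{d\mathbb P_{\theta_0}}=t'X_w+(\tau-\tau_0)'X_b-\tfrac12\sigma_\theta^2+o_p(1),$$

*where $\sigma_\theta^2=H_w\,t'Kt+HJ\,(\tau-\tau_0)'S(\tau-\tau_0)$.*

*(b) Add Assumption 5. Let $L\ge0$ be a bounded continuous loss with convex symmetric sublevel sets. Every estimator $\check\theta$ satisfies*

$$\lim_{C\to\infty}\liminf\ \sup_{|\Gamma_0^{1/2}t|\le C}E_\theta L\big(\Gamma_0^{1/2}(\check\theta-\theta)\big)\ \ge\ EL\big(N(0,\mathrm{Id})\big).$$

The submodel changes the error components only by affine maps. The bound therefore also applies to a researcher who knows both distributions up to such maps. If $\epsilon$ is linear in $x$ with independent noise, it remains so along the submodel, and imposing that structure does not improve the bound.

**Theorem 4.3 (Attainment).** *Suppose Assumptions 2–5 hold.*

*(a) The estimator satisfies*

$$\Gamma_0^{1/2}(\hat\theta-\theta_0)=\Gamma_0^{-1/2}(X_w+\dot\tau_0'X_b)+o_p(1)\ \xrightarrow{d}\ N(0,\mathrm{Id}),$$

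*and $\hat\Gamma(\hat\theta)=\Gamma_0+o_p(H)$.*

*(b) Consider any sequence of laws that satisfy (2) and Assumption 1, are contiguous to $\mathbb P_{\theta_0}$, and have parameters $\theta$ with $H|t|^2=O(1)$. Along it, $\Gamma_0^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\mathrm{Id})$. In particular, $\hat\theta$ attains the bound in Theorem 4.2(b).*

*(c) Let $\mathcal E(a)=\{\theta:(\theta-\hat\theta)'\Gamma_0(\theta-\hat\theta)\le a\}$. Whenever $a_1<\chi^2_{d,1-p_0}<a_2$,*

$$\Pr\big(\mathcal E(a_1)\subset\mathcal C\subset\mathcal E(a_2)\big)\to1 .$$

Part (c) concerns the whole set $\mathcal C$, so it rules out distant components. Together with Theorem 4.1, it shows that one confidence set is valid under fixed group effects and efficient under random group effects.

Classroom data often have a small $H$. Fifty classes of 13 to 25 students give $H\approx2.7$. The next result does not require $H\to\infty$. When $H$ is bounded, it covers fixed alternatives.

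**Theorem 4.4 (Power envelope).** *Suppose Assumptions 2–4 hold, and let $\theta\in\Theta$ satisfy $H|t|^2=O(1)$ and $\sigma_\theta\to\sigma>0$. Consider the permutation test of $\theta_0$ that rejects for large values of*

$$t'\hat X_w(\theta_0)+(\tau-\tau_0)'\hat X_b(\theta_0).$$

*It has level $p_0$ under Assumption 1. Its power against $\mathbb P_\theta$ tends to $\Phi(\sigma-\Phi^{-1}(1-p_0))$, where $\Phi$ is the standard normal distribution function. No test with asymptotic level $p_0$ under $\mathbb P_{\theta_0}$ has greater limiting power.*

Finally we drop Assumption 4. The next theorem includes KPZ's bounded groups, provided each has at least four members.

**Theorem 4.5 (Arbitrary group sizes).** *Suppose Assumption 2 holds.*

*(a) If $z$ is not Gaussian linear, $E\alpha^2<\infty$ and $H\to\infty$, the linear instrumental variables estimator $\tilde\theta$ defined in Appendix D satisfies $\tilde\theta-\theta_0=O_p(H^{-1/2})$.*

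*(b) Let Assumption 3 hold, and define $\mathbb P^\circ_\theta$ as $\mathbb P_\theta$ with $c$ replaced by $0$. The total variation distance between $\mathbb P_\theta^\circ$ and $\mathbb P^\circ_{\theta_0}$ is at most $C\sqrt H\,|t|$, where $C$ does not depend on the design.*

For interior $\theta_0$, part (b) and the usual two-point argument rule out any rate faster than $H^{-1/2}$ that holds locally uniformly. They also rule out consistent estimation when $H$ is bounded.

## 5 Numerical Illustration

We evaluate (1) at KPZ's parameter values: $\lambda=0.5$, $\sigma_\epsilon^2=1$ and normal group effects with variance $0.25$. Group sizes are proportional to $13,14,\dots,25$ in equal numbers, so that $H_w=0.040H$.

| Distribution of $\epsilon$ | $K$ | $\sigma_\epsilon^2-1/I$ | Within term divided by $H$ | Between term divided by $H$ |
|---|---|---|---|---|
| Normal | $2$ | $0$ | 0.080 | 0 |
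| Logistic | $(\pi^2+3)/9$ | $1-9/\pi^2$ | 0.057 | 1.41 |
| Student, 6 d.f. | $4/3$ | $1/7$ | 0.053 | 2.29 |
| Laplace | $1$ | $1/2$ | 0.040 | 8.00 |

The four models have identical first and second moments, yet logistic errors carry about 18 times the information of normal errors. These are values of the large-group formula, not simulation results. The formula omits terms of smaller order, including the contribution of between-group variance contrasts. Such terms can matter when groups have about 20 members.

## 6 Conclusion

Under the conditions of Section 4, the information about peer effects in large randomly formed groups is given by (5). It can be attained without knowing either error distribution, by a procedure whose finite-sample validity needs only model (2) and random assignment.

Two limitations remain. For bounded groups we obtain exact inference and the optimal rate, but not the optimal constant. Additivity also matters: a group effect that changes the spread or shape of outcomes, and not just their level, violates Assumption 1.

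# Appendix

## A Preliminaries

Constants $C$ may depend on $\Theta$ and the true distributions, but not on the design, on $r$ or on $\theta$. We write $\|\cdot\|_p$ for the $L^p$ norm and often drop the index $r$.

Let $c_r=c+1/m_r$. The Cauchy–Schwarz inequality gives $c^2N=cR\le H$. Hence

$$\sum_r m_rc_r^2\le4H,\qquad \sum_rc_r^2\le\frac{4H}{\underline m},\qquad \frac{m_rc_r^2}{H}\le\frac{2m_r}N+\frac2{\underline mH}. \tag{A.1}$$

Under Assumption 4, the last bound tends to zero uniformly in $r$. We also use the following standard fact.

**(U)** If the $\xi_i$ are i.i.d. with mean zero and finite variance, the variables $|m^{-1/2}\sum_{i\le m}\xi_i|^2$, $m\ge1$, are uniformly integrable.

**Normalization.** Centering $\epsilon$ and $x$, with the corresponding change in $\alpha$, leaves $y$ unchanged. It shifts all $V_r(\theta)$ by one vector and all $\hat z_{ir}(\theta)$ by another. A common shift $h$ multiplies $\phi$ and $\partial\phi$ by the same orthogonal matrix, and changes $\hat\mu$ to $\hat\mu+h$ when $\hat I>0$. The fitted values of $\hat\rho$, $\hat\kappa$ and $\hat s$ are unchanged. Those of $\hat\eta$ shift by a constant, which cancels because $\sum_r\hat s(V_r)=0$. Thus $Ez=0$ is without loss of generality.

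### A.1 Proofs of Theorem 4.1 and Lemma 4.1

*Proof of Theorem 4.1.* At $\theta_0$ we have $u_{ir}=\alpha_r+\epsilon_{ir}$. So $V_r$ depends only on $(\alpha_r,q_r)$ and the $z_{ir}$ in the anchor. The record of block $B$ is $(\epsilon_i-\bar\epsilon_B,x_i)_{i\in B}$.

Permuting records therefore amounts to permuting individuals while fixing the anchors. By Assumption 1, this preserves the joint law of the $V_r$ and the records. On each orbit of the permutation group, at most a fraction $p_0$ of the permutations yield a $p$-value of $p_0$ or less. Taking expectations proves the claim. ∎

*Proof of Lemma 4.1.* Let $\psi$ be continuously differentiable in $\epsilon$, with $|\psi|+|\partial\psi|\le C(1+|z|)$. Integration by parts gives

$$E[\rho\psi]=E[\partial\psi]. \tag{A.2}$$

The same identity holds for $s$ and for bounded functions of $(v,q)$ with bounded derivative. It follows that $I,J>0$, $E\rho=Es=0$ and $E[\rho z]=e_1$. Hence $\kappa$ and $\eta$ have mean zero and are orthogonal to $\rho$, and

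$$S=E[\eta z']=\operatorname{Var}z-e_1e_1'/I .$$

Suppose $a'\kappa=0$ almost surely. By (A.2), $\omega_1E[a'(z-\mu)e^{\mathrm i\omega'z}]=0$ for all $\omega\in\mathbb R^d$. Continuity and uniqueness of Fourier transforms give $a'(z-\mu)=0$ almost surely. Thus $a=0$.

Suppose $a'\eta=0$ almost surely, with $a\ne0$. Then $a_1\ne0$, because $\operatorname{Var}z$ is nonsingular. Hence $\rho=I(\epsilon-\beta'x)$ for some $\beta$. Solving this differential equation for $f$ shows that $z$ is Gaussian linear. Conversely, a Gaussian linear $z$ has a score of this form, and then $(1,-\beta')\eta=0$. ∎

### A.2 Three auxiliary lemmas

Let $\rho_k,I_k,\mu_k,\kappa_k,\eta_k,s_k$ be the population versions of the quantities in Section 3. They are computed from the laws of $z$ and $(v,q)$, with the same ridge term $k^{-1}\mathrm{Id}$.

**Lemma A.1.** *Under Assumptions 2 and 3, the functions $\kappa_k,\eta_k,s_k$ have mean zero and converge in $L^2$ to $\kappa,\eta,s$. For large $k$, $E\partial\kappa_k=E\partial\eta_k=0$. Moreover*

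$$I_k\to I,\qquad E[(\partial\kappa_k)z']\to K,\qquad E[\eta_kz']\to S,\qquad E\partial s_k\to J .$$

*Proof.* For a mean-zero $\psi\in L^2$, let $\Pi_k\psi=\operatorname{Cov}(\psi,\phi)\Sigma^{-1}(\phi-E\phi)$. Its coefficient vector minimizes $\|\psi-a'(\phi-E\phi)\|_2^2+|a|^2/k$ over $a$. Trigonometric polynomials with frequencies in a dense set are dense in $L^2$. Comparing the minimum with the value at any fixed such polynomial gives $\Pi_k\psi\to\psi$.

Let $\kappa^0=\rho z-e_1=\kappa+\mu\rho$. By (A.2), $D_0=\operatorname{Cov}(\phi,\rho)$ and $D_1=\operatorname{Cov}(\phi,\kappa^0)$. Therefore

$$\rho_k=\Pi_k\rho,\qquad I_k=E[\rho\rho_k],\qquad \mu_k=E[\kappa^0\rho_k]/I_k,\qquad \kappa_k=\Pi_k\kappa^0-\mu_k\rho_k .$$

The $L^2$ limits follow, and $s_k$ is treated in the same way as $\rho_k$. Once $I_k>0$, the two zero derivatives follow directly from (4). Finally, (A.2) gives $E[(\partial\kappa_k)z']=E[\kappa_k\kappa^{0\prime}]\to K$ and $E\partial s_k=E[s_ks]\to J$. ∎

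**Lemma A.2.** *Let Assumption 2 hold. Suppose $|\partial\psi|,|\partial^2\psi|\le C_\psi$, and put $\psi^\circ=\psi-\epsilon\,E\partial\psi$. For any set $B$ of individuals,*

$$\Big\|\sum_{i\in B}\psi(z_i-e_1\bar\epsilon_B)-\sum_{i\in B}\psi^\circ(z_i)\Big\|_2\le CC_\psi .$$

*Proof.* By Taylor's theorem, the difference equals

$$-\bar\epsilon_B\sum_{i\in B}\big(\partial\psi(z_i)-E\partial\psi\big)+O(C_\psi|B|\bar\epsilon_B^2).$$

We have $\|\bar\epsilon_B\|_4\le C|B|^{-1/2}$, and the centered sum has $L^4$ norm at most $CC_\psi|B|^{1/2}$. Hölder's inequality completes the proof. ∎

The next lemma is a version of the result of Le Cam and Yang (1988) on information loss. We include its proof.

**Lemma A.3.** *Let $P_r,Q_r$ be a triangular array of laws, and let $\ell_r$ have mean zero under $P_r$. Suppose that $\sum_rE\ell_r^2=O(1)$, that $\sum_rE[\ell_r^21\{|\ell_r|>a\}]\to0$ for every $a>0$, and that*

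$$\sum_r\int\big(\sqrt{dQ_r}-(1+\ell_r/2)\sqrt{dP_r}\big)^2\to0 .$$

*Suppose only a statistic $O_r$ of the $r$th coordinate is observed, and put $\bar\ell_r=E[\ell_r\mid O_r]$. Under $\bigotimes P_r$, the log likelihood ratio of the observations is*

$$\sum_r\bar\ell_r-\tfrac12\sum_rE\bar\ell_r^2+o_p(1).$$

*Proof.* Truncate $\ell_r$ at a level $a_n$ that tends to zero slowly, and recenter. This gives $\ell_r^\dagger$ with $|\ell_r^\dagger|\le2a_n$ and $\sum_r\|\ell_r-\ell_r^\dagger\|_2^2\to0$.

Let $dQ_r^\dagger=(1+\ell^\dagger_r)dP_r$. Since $|\sqrt{1+x}-1-x/2|\le x^2$, the squared Hellinger distances between $Q_r$ and $Q_r^\dagger$ have a vanishing sum. The two product laws are therefore at total variation distance $o(1)$, and so are their images.

The observed likelihood ratio is thus $\prod_r(1+\bar\ell_r^\dagger)+o_p(1)$, where $\bar\ell_r^\dagger=E[\ell_r^\dagger\mid O_r]$. The logarithm of the product is

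$$\sum_r\bar\ell_r^\dagger-\big(\tfrac12+O(a_n)\big)\sum_r\bar\ell_r^{\dagger2}.$$

This is tight, and the second sum has variance $O(a_n^2)$. Conditional expectation is an $L^2$ contraction, so $\bar\ell_r^\dagger$ can be replaced by $\bar\ell_r$. ∎

## B Proofs of Theorem 4.2 and Theorem 4.5(b)

**Step 1: a change of latent variables.** Let two dots denote deviations from the group mean. Under $\mathbb P_\theta$, equations (2) and (3), applied with parameter $\theta$, give

$$\ddot u_i(\theta_0)=\ddot\epsilon_i+c\,t'\ddot z_i-\frac{t'\ddot w_i}{m-1},\qquad \ddot w_i=\Big(\mathrm{Id}-\frac{e_1\theta'}{m-1+\lambda}\Big)(\mathrm{Id}+c\,e_1t')\ddot z_i .$$

Hence $\ddot u_i(\theta_0)=\ddot\epsilon_i+a_r'\ddot z_i$, where

$$a_r=(c-1/m_r)\,t+O(|t|c_r/m_r).$$

The first coordinate satisfies $1+a_{r1}=(1+ct_1)(m-1+\lambda_0)/(m-1+\lambda)$. This is bounded away from zero, since $c\le1/4$ and $|t_1|<2$.

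Define

$$\tilde\epsilon_i=\epsilon_i+a_r'(z_i-\mu),\qquad \tilde z_i=(\tilde\epsilon_i,x_i')',\qquad \tilde v=\bar y-\bar{\tilde\epsilon}-\tau_0'\bar{\tilde z}.$$

The data are then obtained from $(\tilde v,q,\tilde z_1,\dots,\tilde z_m)$ by the map (3) *at $\theta_0$*. Under $\mathbb P_\theta$ we have $\bar y=v+\bar\epsilon+\tau'\bar z+\gamma c\,t'\bar z$. Therefore $\tilde v=v+\zeta$, where $\zeta$ is an affine function of $\bar{\tilde z}$ satisfying

$$\zeta=(\tau-\tau_0)'\bar{\tilde z}+O(|t|c_r)(1+|\bar{\tilde z}|). \tag{B.1}$$

Let $f_a$ be the conditional density of $\epsilon+a'(z-\mu)$ given $x$. Put $F_a=\prod_i\sqrt{f_a(\epsilon_i\mid x_i)}$ and $G_\zeta=\sqrt{g(v-\zeta\mid q)}$. Dropping the tildes, the new latent variables have root density $F_{a_r}G_\zeta$ under $\mathbb P_\theta$ and $F_0G_0$ under $\mathbb P_{\theta_0}$. The dominating measure is Lebesgue measure in the $\epsilon_i$ and $v$, times the laws of the $x_i$ and $q$. We write $\|\cdot\|$ for the corresponding $L^2$ norm.

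**Step 2: Hellinger bounds.** Under Assumption 3, $\sqrt f$ and $\sqrt g$ are absolutely continuous, and $(1+|z|)\partial\sqrt f$ and $\partial\sqrt g$ are square integrable. This gives the usual differentiability in quadratic mean of location-scale families. For nonrandom $a$ and $h$ tending to zero,

$$\big\|\sqrt{f_a}-(1+a'\kappa/2)\sqrt f\big\|=o(|a|),\qquad \|G_h-(1+hs/2)G_0\|=o(|h|). \tag{B.2}$$

In addition, $\|\sqrt{f_a}-\sqrt f\|\le C|a|$ and $\|G_h-G_0\|^2\le Jh^2/4$ hold without a smallness restriction.

Squared Hellinger distance is subadditive over products. Together with (B.1), this gives

$$\|F_{a_r}G_\zeta-F_0G_0\|^2\le C\big(m_r|a_r|^2+E\zeta^2\big)\le C|t|^2m_rc_r^2 .$$

By (A.1), the sum over $r$ is at most $CH|t|^2$. Nothing so far uses Assumption 4, and the argument is unchanged if $c$ is replaced by $0$. This proves Theorem 4.5(b).

**Step 3: the latent score.** Now impose Assumption 4 and $H|t|^2=O(1)$. By (A.1), $\max_rm_r|a_r|^2\to0$. All $o(\cdot)$ terms below are uniform in $r$. With $a=a_r$, decompose

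$$F_aG_\zeta-F_0G_0=(F_a-F_0)G_0+F_0(G_\zeta-G_0)+(F_a-F_0)(G_\zeta-G_0).$$

For the first term, write $\sqrt{f_a}=\sqrt{1-p}\sqrt f+h$, with $h$ orthogonal to $\sqrt f$ and $p=\|h\|^2$. By (B.2), $h=a'\kappa\sqrt f/2+o(|a|)$. Expanding the product $F_a$ gives mutually orthogonal terms. Those containing at least two factors $h$ have total squared norm at most $m^2p^2$. Hence

$$\Big\|F_a-F_0-\tfrac12a'\sum_i\kappa(z_i)\,F_0\Big\|^2=o(m|a|^2). \tag{B.3}$$

For the second term, $\zeta\to0$ in probability. By (B.1) and (U), the variables $\zeta^2/(|t|^2m_rc_r^2)$ are uniformly integrable. So (B.2) gives

$$\|F_0(G_\zeta-G_0-\zeta sG_0/2)\|^2=o(|t|^2m_rc_r^2).$$

By (B.3), the squared norm of the third term is at most

$$o(m|a|^2)+C\,E\Big[\Big(a'\sum_i\kappa(z_i)\Big)^2\min(1,\zeta^2)\Big].$$

This is $o(m|a|^2)$ by (U).

Summing over $r$ and using (A.1), the Hellinger condition of Lemma A.3 holds with

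$$\ell_r=(c-1/m_r)\,t'\sum_i\kappa(z_{ir})+s_r(\tau-\tau_0)'\bar z_r .$$

Its variance and Lindeberg conditions follow from (U) and (A.1).

**Step 4: the observed score.** Let $O_r$ be the data of group $r$. Since $\bar z=\bar\eta+e_1\bar\rho/I$, we need two facts, both under $\mathbb P_{\theta_0}$ as $m\to\infty$:

(i) $\sqrt m\,\bar\kappa$ and $\sqrt m\,s\bar\eta$ are at $L^2$ distance $o(1)$ from functions of $O_r$.

(ii) $E[\sqrt m\,s\bar\rho\mid O_r]\to0$ in $L^2$.

For (i), fix a large $k$. The vectors $z_i-e_1\bar\epsilon$ are functions of $O_r$. By Lemmas A.1 and A.2,

$$m^{-1/2}\sum_i\kappa_k(z_i-e_1\bar\epsilon)$$

is within $\|\kappa_k-\kappa\|_2+o(1)$ of $\sqrt m\,\bar\kappa$ in $L^2$. The same holds for $\eta$.

The function $s_k(\bar y,q)$ is bounded and observed, and its difference from $s_k(v,q)$ tends to zero in probability. By (U) and independence, replacing $s$ with $s_k(\bar y,q)$ in $\sqrt m\,s\bar\eta$ or $\sqrt m\,s\bar\rho$ causes an $L^2$ error of at most $C\|s_k-s\|_2+o(1)$. Letting $k\to\infty$ proves (i).

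For (ii), observe that adding $h$ to every $\epsilon_i$ and subtracting $\gamma_0h$ from $v$ leaves the data unchanged. The score of this location family is $\sum_i\rho(z_i)-\gamma_0s$. It is therefore orthogonal to every bounded function of $O_r$, and

$$E[\sqrt m\,\bar\rho\mid O_r]=\gamma_0m^{-1/2}E[s\mid O_r]\to0\quad\text{in }L^2 .$$

Multiplying by $s_k(\bar y,q)$ and letting $k\to\infty$ proves (ii).

It follows that

$$\Big\|E[\ell_r\mid O_r]-(c-1/m_r)\,t'\sum_i\kappa(z_{ir})-s_r(\tau-\tau_0)'\bar\eta_r\Big\|_2^2=o(|t|^2m_rc_r^2).$$

The vectors $X_w$ and $X_b$ are uncorrelated because $Es=0$. Their variances are $H_wK$ and $HJS$, since $\sum_rm_r(c-1/m_r)^2=H_w$. Lemma A.3 now gives the expansion in part (a). Asymptotic normality follows from Lindeberg's theorem, (U) and (A.1).

Under Assumption 5, take $t=\Gamma_0^{-1/2}h$ for fixed $h$. Since $\tau-\tau_0=\dot\tau_0t+O(|t|^2)$, part (a) becomes

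$$\log\frac{d\mathbb P_\theta}{d\mathbb P_{\theta_0}}=h'\Gamma_0^{-1/2}(X_w+\dot\tau_0'X_b)-\tfrac12|h|^2+o_p(1).$$

This is local asymptotic normality with identity information matrix. By the Hájek–Le Cam theorem, the local asymptotic minimax risk for such a family is at least the standard Gaussian risk (van der Vaart and Wellner 1996, Theorem 3.11.5). This is part (b). ∎

## C Proofs of Theorems 4.3 and 4.4

Assumptions 2–4 hold throughout this appendix. Let $\nu=\min(R,b)$, and write $A\lesssim B$ for $A\le Ck^CB$. The choice of $k$ ensures that $k\to\infty$ and $k^C\nu^{-1/2}\to0$ for every $C$. Note also that $n_r/m_r=1+O(1/b)$.

### C.1 A uniform expansion

**Lemma C.1.** *Uniformly in $\theta\in\Theta$, we have $\hat\Gamma(\theta)=\Gamma(\theta)+o_p(H)$ and*

$$\hat X_w(\theta)=X_w-H_wKt+o_p(\sqrt H+H|t|),$$

$$\hat X_b(\theta)=X_b-HJS(\tau-\tau_0)+o_p(\sqrt H+H|t|).$$

*Proof.* **Step 1: the fitted functions.** Let $\tilde w_i=m_r(w_i-\bar w_B)/(m_r-1)$ for $i$ in block $B$ of group $r$. From (2) and (3),

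$$\hat z_i(\theta)=z_i-e_1\bar\epsilon_B+e_1t'\tilde w_i/m_r. \tag{C.1}$$

The first coordinate of $V_r(\theta)$ is

$$v_r+\gamma\bar\epsilon_{A_r}-(\tau-\tau_0)'\bar z_r+\gamma\,t'(\bar w_{A_r}-\bar w_r)/(m_r-1). \tag{C.2}$$

Within a group, differences of $w$ equal $\mathrm{Id}+O(1/m_r)$ times differences of $z$. Hence $\|\tilde w_i-z_i\|_4\le Cb^{-1/2}$ and $\|\bar w_{A_r}-\bar w_r\|_4\le C$. It follows that

$$\Big\|\sup_\theta|\hat z_i(\theta)-z_i|\Big\|_4+\Big\|\sup_\theta|V_r(\theta)-(v_r,q_r')'|\Big\|_4\le Cb^{-1/2}. \tag{C.3}$$

All sample moments used in Section 3 therefore differ from their population values by $O_p(k^C\nu^{-1/2})$, uniformly in $\theta$. We have $\|\hat\Sigma^{-1}\|\le k$, $\|\Sigma^{-1}\|\le k$ and $I_k\to I>0$. So the same error bound holds for the coefficients of $\hat\kappa,\hat\eta,\hat s$ relative to those of $\kappa_k,\eta_k,s_k$, which are themselves $\lesssim1$. With Lemma A.1, this proves the claim for $\hat\Gamma$.

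**Step 2: statistics built from fixed functions.** Let $\psi$ be an entry of $z$ or of $\phi(z)-E\phi(z)$. Let $\chi$ be an entry of $\phi(v,q)-E\phi(v,q)$. Put $c^*=R/\sum_rn_r$, and define

$$\mathcal W_\psi(\theta)=\sum_r(c^*n_r-1)[\psi]_r,\qquad \mathcal B_{\chi\psi}(\theta)=\sum_r\big(\chi(V_r(\theta))-\bar\chi(\theta)\big)[\psi]_r,$$

where $\bar\chi(\theta)$ is the mean of the $\chi(V_r(\theta))$.

Call a process *negligible* if the supremum over $\theta$ of its absolute value divided by $\sqrt H+H|t|$ has expectation $\lesssim\nu^{-1/2}$. Let $\psi_r^\circ$ be the average of $\psi^\circ(z_{ir})$ over the block members of group $r$. We claim that, up to negligible terms,

$$\mathcal W_\psi(\theta)=\sum_r(c^*n_r-1)\psi_r^\circ-H_w\,t'E[z\,\partial\psi], \tag{C.4}$$

$$\mathcal B_{\chi\psi}(\theta)=\sum_r\chi(v_r,q_r)\psi_r^\circ-H\,E[\partial\chi]\,(\tau-\tau_0)'E[z\psi^\circ]. \tag{C.5}$$

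The expectation of $[\psi]_r$ at $\theta_0$ is the same for all $r$, because all blocks have size $b$. The weights in both statistics sum to zero, so we may subtract this expectation from $[\psi]_r$. Call the result $Y_r(\theta)$, and let $Z_r=Y_r(\theta_0)$.

Lemma A.2 and the independence of blocks give

$$\|Z_r-\psi_r^\circ\|_2\lesssim(bm_r)^{-1/2},\qquad \|Z_r\|_2\lesssim m_r^{-1/2}. \tag{C.6}$$

By (C.1), (C.3) and the mean value theorem,

$$Y_r(\theta)=Z_r+m_r^{-1}t'\big(E[z\,\partial\psi]+U_r(\theta)\big),\qquad \Big\|\sup_\theta|U_r|\Big\|_2\lesssim b^{-1/2}. \tag{C.7}$$

The weights in $\mathcal W_\psi$ satisfy

$$\sum_r\frac{(c^*n_r-1)^2}{m_r}\le CH,\qquad \sum_r\frac{|c^*n_r-1|}{m_r}\le CH,\qquad \sum_r\frac{c^*n_r-1}{m_r}=-H_w+O(H/b).$$

Since the $Z_r-\psi^\circ_r$ are independent with mean zero, (C.4) follows.

We prove (C.5) in four parts.

*(1) The centering term.* We have $\|\sup_\theta|\bar\chi|\|_2\lesssim\nu^{-1/2}$. By (C.6) and (C.7), the supremum of $|\sum_rY_r(\theta)|/(\sqrt H+H|t|)$ has $L^2$ norm $\lesssim1$. So $\bar\chi\sum_rY_r$ is negligible.

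*(2) The dependence of $Y_r$ on $\theta$.* By (C.3) and (C.7), the sum $\sum_r\chi(V_r)(Y_r-Z_r)$ differs negligibly from

$$t'E[z\,\partial\psi]\sum_r\chi(v_r,q_r)/m_r.$$

The last sum has mean zero and variance $\lesssim H/\underline m$, so this term is negligible too.

*(3) The noise in the anchor.* We have

$$\sum_r\big(\chi(v_r+\gamma\bar\epsilon_{A_r},q_r)-\chi(v_r,q_r)\big)Z_r=\int_0^\gamma\sum_r\partial\chi(v_r+h\bar\epsilon_{A_r},q_r)\,\bar\epsilon_{A_r}Z_r\,dh .$$

The variable $Z_r$ has mean zero and is independent of $(v_r,q_r,\bar\epsilon_{A_r})$. For each $h$, the integrand therefore has $L^2$ norm $\lesssim(H/b)^{1/2}$. As $\gamma$ is bounded, the expression is negligible.

*(4) The drift.* By (C.2) and the mean value theorem,

$$\chi(V_r(\theta))-\chi(v_r+\gamma\bar\epsilon_{A_r},q_r)=-\partial\chi(v_r,q_r)(\tau-\tau_0)'\bar z_r+|t|\,U^*_r(\theta),$$

where $\|\sup_\theta|U_r^*|\|_2\lesssim(bm_r)^{-1/2}$. Multiply by $Z_r$ and sum over $r$. By (C.6) and the Cauchy–Schwarz inequality, dropping $U_r^*$ and replacing $Z_r$ by $\psi_r^\circ$ causes a negligible error.

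Finally, $\sum_r\partial\chi(v_r,q_r)\bar z_r\psi_r^\circ$ has mean $H\,E[\partial\chi]\,E[z\psi^\circ]$. By the fourth moment condition, its variance is $\lesssim\sum_rm_r^{-2}\le H/\underline m$. This proves (C.5).

**Step 3: combining the terms.** The fitted values of $\hat\kappa$ and $\hat s$ sum to zero. Hence $\hat X_w$ and $\hat X_b$ are linear combinations of $O(k^2)$ statistics $\mathcal W_\psi$ and $\mathcal B_{\chi\psi}$. By (C.4), (C.5) and Step 1, replacing the estimated coefficients by their population values changes them by $o_p(\sqrt H+H|t|)$.

By Lemma A.1, $\kappa_k^\circ=\kappa_k$ and $\eta_k^\circ=\eta_k$, and the drift terms are $-H_wKt$ and $-HJS(\tau-\tau_0)$, up to $o(H|t|)$. In the leading random terms, replacing $\kappa_k,\eta_k,s_k$ by $\kappa,\eta,s$ causes an error with variance $o(H)$.

The resulting sums differ from $X_w$ and $X_b$ only in the weights on individuals. Block members have weights $c^*-1/n_r$ and $1/n_r$ instead of $c-1/m_r$ and $1/m_r$, and anchor members have weight zero. By (A.1), the squared differences of the weights sum to $O(H/b)$. This completes the proof. ∎

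### C.2 The permutation distribution

**Lemma C.2.** *Uniformly in $\theta\in\Theta$, the bounded Lipschitz distance between the permutation law of $H^{-1/2}(\hat X_w^\pi(\theta),\hat X_b^\pi(\theta))$ and $N\big(0,\operatorname{diag}(H_wK/H,\ JS)\big)$ tends to zero in probability.*

*Proof.* Both statistics have the form $\sum_B(h_B-\bar h)\xi_{\pi(B)}$. For a block in group $r$, the weight $h_B$ is $-1/n_r$ or $\hat s(V_r)/n_r$. The score $\xi_B$ is the block sum of $\hat\kappa$ or $\hat\eta$, respectively.

For a uniform permutation, such a sum has mean zero and

$$E_\pi\Big|\sum_B(h_B-\bar h)\xi_{\pi(B)}\Big|^2\le\frac1{M-1}\sum_Bh_B^2\sum_B|\xi_B|^2. \tag{C.8}$$

Define ideal weights $h_B^*$ by replacing $\hat s(V_r)$ with $s_r$. Define ideal scores $\xi_B^*$ as the block sums of $\kappa(z_i)$ or $\eta(z_i)$. Step 1 of the previous proof, Lemmas A.1 and A.2, and (C.1) give

$$\sup_\theta\ b\sum_B(h_B-h_B^*)^2=o_p(H),\qquad \sup_\theta\ \frac1{Mb}\sum_B|\xi_B-\xi_B^*|^2=o_p(1).$$

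For the second bound, note that the block sum of each function $\psi$ of Step 2 equals $\sum_B\psi^\circ(z_i)$ plus a remainder whose supremum over $\theta$ has $L^2$ norm $\lesssim1$. Such block sums have $L^2$ norm $\lesssim\sqrt b$, so errors in the coefficients contribute $o_p(1)$. The sample centering subtracts the mean of the $M$ block sums, which has $L^2$ norm $\lesssim1+(b/M)^{1/2}$.

We also have $b\sum_Bh_B^{*2}=O_p(H)$ and $\sum_B|\xi_B^*|^2=O_p(Mb)$. By (C.8), it therefore suffices to treat the ideal statistics, which do not depend on $\theta$.

We use the argument of Hoeffding (1952). Take independent uniform permutations $\pi$ and $\pi'$, and condition on them and on the $(v_r,q_r)$. The ideal statistics are then weighted sums of the i.i.d. vectors $(\kappa(z_i),\eta(z_i))$. The weights have the following properties.

- The largest is $o_p(\sqrt H)$, since $\sum_r(1+s_r^2)/n_r^2=O_p(H/\underline m)$.
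- The sums of squared centered weights over individuals are $H_w+o(H)$ and $HJ+o_p(H)$. The second statement is a weighted law of large numbers, which applies because $\underline mH\to\infty$.
- For the same permutation, the inner product of the two sets of weights is $\sum_r(c^*-1/n_r)s_r=o_p(H)$.
- Inner products between weights under $\pi$ and under $\pi'$ are $O_p(H/\sqrt M)$, by (C.8).

Pass to a subsequence along which $H_w/H$ converges. By Lindeberg's theorem, the normalized statistics under $\pi$ and $\pi'$ converge jointly to two independent copies of the stated normal law. For any bounded continuous test function, the permutation expectation thus has the correct limiting mean and a vanishing variance. This proves the lemma. ∎

### C.3 Completion of the proofs

*Proof of Theorem 4.3.* Direct calculation gives the exact identity $\tau-\tau_0=(\gamma_0/\gamma)\,\dot\tau\,t$. By Lemma C.1, uniformly on $\Theta$,

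$$\hat\Delta(\theta)=X_w+\dot\tau'X_b-\Big\{H_wK+\frac{\gamma_0}{\gamma}HJ\,\dot\tau'S\dot\tau\Big\}t+o_p(\sqrt H+H|t|).$$

By Lemma 4.1 and Assumption 5, the eigenvalues of the matrix in braces, and those of $\Gamma(\theta)$, lie between $H/C$ and $CH$. Thus, with probability tending to one and uniformly on $\Theta$,

$$|\hat\Delta(\theta)|\ge H|t|/(2C)-O_p(\sqrt H). \tag{C.9}$$

Let $\Delta=X_w+\dot\tau_0'X_b$. Uniformly on sets where $\sqrt H|t|$ is bounded,

$$\hat\Delta(\theta)=\Delta-\Gamma_0t+o_p(\sqrt H). \tag{C.10}$$

(a) The point $\theta_0+\Gamma_0^{-1}\Delta$ lies in $\Theta$ with probability tending to one. By (C.10), $\hat\Delta$ is $o_p(\sqrt H)$ at that point, and hence also at $\hat\theta$. Then (C.9) gives $\hat\theta-\theta_0=O_p(H^{-1/2})$, and (C.10) gives the linear representation. Normality follows from Theorem 4.2(a), and the statement on $\hat\Gamma$ from Lemma C.1.

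(b) By (C.10),

$$\Gamma_0^{1/2}(\hat\theta-\theta)=\Gamma_0^{-1/2}\hat\Delta(\theta)+o_p(1).$$

This relation and Lemma C.2 involve only observed data, so they persist under contiguous laws. If such a law has parameter $\theta$ and satisfies Assumption 1, then $\hat\Delta(\theta)$ has the same distribution as $\hat\Delta^\pi(\theta)$, by the proof of Theorem 4.1. Lemma C.2 gives the normal limit.

The laws $\mathbb P_\theta$ are contiguous to $\mathbb P_{\theta_0}$ by Theorem 4.2(a). The risk of $\hat\theta$ therefore converges to the Gaussian risk along every bounded local sequence, so the bound is attained.

(c) Let $F$ be the $\chi_d^2$ distribution function. Lemmas C.1 and C.2 give $p(\theta)=1-F(T(\theta))+o_p(1)$, uniformly on $\Theta$. By (C.9), all of $\mathcal C$ lies within $O_p(H^{-1/2})$ of $\theta_0$. The same is true of the ellipsoids. In that range, (C.10) and part (a) give, uniformly,

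$$T(\theta)=(\theta-\hat\theta)'\Gamma_0(\theta-\hat\theta)+o_p(1).$$

The two inclusions follow. ∎

*Proof of Theorem 4.4.* The level follows from Theorem 4.1. By Lemma C.1 and Theorem 4.2(a), the test statistic equals

$$\log(d\mathbb P_\theta/d\mathbb P_{\theta_0})+\sigma^2/2+o_p(1)$$

under $\mathbb P_{\theta_0}$, and it converges in law to $N(0,\sigma^2)$. By Lemma C.2, its permutation critical value converges in probability to $\sigma\Phi^{-1}(1-p_0)$.

Under $\mathbb P_\theta$, Le Cam's third lemma gives the limit $N(\sigma^2,\sigma^2)$, and the critical value has the same limit by contiguity. This yields the stated power. It equals the limiting power of the likelihood ratio test, which is optimal by the Neyman–Pearson lemma. ∎

## D Proof of Theorem 4.5(a)

**The estimator.** Let $\Psi:\mathbb R^{3d}\to\ell^2$ have entries $2^{-j}(\cos\omega_j'\xi,\ \sin\omega_j'\xi)$ for $j\ge1$. This map is bounded and Lipschitz.

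In group $r$, set member 1 aside and form $\lfloor(m_r-1)/3\rfloor$ disjoint triples from the others. Let $Z_r$ be the average over these triples $B$ of $\Psi\big((y_i-\bar y_B,x_i)_{i\in B}\big)$.

For scalars $U=(U_r)$ and $j\ge4$, define

$$\mathcal M_j(U)=\sum_{r:\,m_r\ge j}Z_r(U_r-\bar U_j),$$

where $\bar U_j$ is the mean over the same groups and empty sums are zero. Let $\mathcal M(U)=(2^{-j}\mathcal M_j(U))_{j\ge4}$, with the Hilbert space norm. Define $\tilde\theta$ as a minimizer over $\mathbb R^d$ of

$$\big\|\mathcal M\big((y_{1r}-\theta'\bar w_{(-1)r})_r\big)\big\| .$$

Centering $x$ acts on $\Psi$ by an isometry and adds a constant to $U$. We may therefore again take $Ez=0$.

**Step 1: concentration.** By (3),

$$y_i-\bar y_B=\epsilon_i-\bar\epsilon_B-\theta_0'(z_i-\bar z_B)/(m-1+\lambda_0).$$

So the value of $\Psi$ on a triple is a function $\Psi_m$ of the three vectors $z_i$ in it. Let $\Psi_\infty$ be the function obtained by deleting the last term. Then $\|\Psi_m-\Psi_\infty\|_2\le C/m$. Consequently $Z_r^*=Z_r-E\Psi_\infty$ is bounded and satisfies $E|Z_r^*|^2\le C/m_r$.

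Let $U_r$ be $\alpha_r+\epsilon_{1r}$ or a coordinate of $\bar w_{(-1)r}$. Its mean does not depend on $r$, so we may take it to be zero. It is the sum of two terms: one has bounded variance and is independent of $Z_r$, and the other has variance $O(1/m_r)$. Hence $E|Z_r^*U_r|^2\le C/m_r$.

Now write

$$\mathcal M_j(U)=\sum_{m_r\ge j}Z_r^*U_r-\bar U_j\sum_{m_r\ge j}Z_r^* .$$

If $R_j$ groups enter these sums, the second term has expected norm at most

$$CR_j^{-1/2}\Big(R_j\sum_rE|Z_r^*|^2\Big)^{1/2}\le C\sqrt H.$$

Therefore, uniformly in $j$,

$$E\Big|\mathcal M_j(U)-\sum_{m_r\ge j}\operatorname{Cov}(Z_r,U_r)\Big|\le C\sqrt H. \tag{D.1}$$

For $U_r=\alpha_r+\epsilon_{1r}$ the covariances vanish. The criterion at $\theta_0$ is thus $O_p(\sqrt H)$.

**Step 2: relevance at each size.** By (3), the coefficient of $z_i$ in $\bar w_{(-1)r}$, for $i\ge2$, is $L_m/m$. Here $L_m$ is upper triangular. Its first diagonal entry is $\gamma_0+1/(m-1+\lambda_0)$, and the others equal $m/(m-1)$. It converges to the invertible matrix $L_\infty=\mathrm{Id}+e_1\tau_0'$. Thus

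$$\operatorname{Cov}(Z_r,t'\bar w_{(-1)r})=\frac{\mathcal A_{m_r}t}{m_r},\qquad \mathcal A_mt=E\Big[\Psi_m\;t'L_m(z_1+z_2+z_3)\Big],$$

where $z_1,z_2,z_3$ now denote the vectors in one triple. Also $\mathcal A_m\to\mathcal A_\infty$.

We show that $\mathcal A_m$ is injective for $4\le m\le\infty$, by a conditional form of the argument of Kagan, Linnik and Rao (1965). Suppose $\mathcal A_mt=0$ with $t\ne0$. Put $a=L_m't\neq0$ and $\xi_i=a'z_i$.

The argument of $\Psi$ is an invertible linear function of $(\epsilon_i-\bar\epsilon_B,x_i)_{i\le3}$. Uniqueness of Fourier transforms therefore gives

$$E\big[\xi_1+\xi_2+\xi_3\mid(\epsilon_i-\bar\epsilon_B,x_i)_{i\le3}\big]=0 .$$

If $a_1=0$, the sum is a function of the conditioning variables and so vanishes. This contradicts the nonsingularity of $\operatorname{Var}z$. Hence $a_1\ne0$.

The differences $\xi_i-\xi_j$ are functions of the conditioning variables. So, for almost every $(x_1,x_2,x_3)$ and all $h_1+h_2+h_3=0$,

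$$E\Big[(\xi_1+\xi_2+\xi_3)\,e^{\mathrm i\sum_jh_j\xi_j}\ \Big|\ x_1,x_2,x_3\Big]=0 .$$

Let $\Lambda_x$ be the logarithmic derivative of the characteristic function of $\xi$ given $x$. It is continuously differentiable near zero, and there

$$\Lambda_{x_1}(h_1)+\Lambda_{x_2}(h_2)+\Lambda_{x_3}(-h_1-h_2)=0 .$$

Differentiating in $h_1$ and $h_2$ shows that the three functions have the same constant derivative near zero. A characteristic function that agrees with a normal one near zero is normal. The three conditional laws are therefore normal with a common variance. Setting $h=0$ shows that their means sum to zero.

Since the $x_i$ are i.i.d., the conditional variance is constant and the conditional mean is zero. Thus $a'z$ is normal and independent of $x$. This makes $z$ Gaussian linear, a contradiction.

**Step 3: relevance for the whole design.** For a probability measure $\varpi$ on the compact space $\{4,5,\dots,\infty\}$, consider the linear map

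$$t\mapsto\Big(2^{-j}\sum_{j\le m\le\infty}\varpi_m\mathcal A_mt\Big)_{j\ge4}.$$

It depends continuously on $\varpi$ in the weak topology.

It is also injective. Suppose it vanishes at some $t\ne0$. Differencing the tail sums and using Step 2 gives $\varpi_m=0$ for every finite $m$. Then $\varpi_\infty=1$ and $\mathcal A_\infty t=0$, which is impossible. By compactness, the smallest singular value of the map is at least some $c_0>0$, for all $\varpi$.

Apply this with $\varpi_m=\#\{r:m_r=m\}/(mH)$. By (D.1), uniformly in $t$,

$$\big\|\mathcal M\big((t'\bar w_{(-1)r})_r\big)\big\|\ge\big(c_0H-O_p(\sqrt H)\big)|t| .$$

At $t=\tilde\theta-\theta_0$, the left side is at most twice the criterion at $\theta_0$, which is $O_p(\sqrt H)$. Since $H\to\infty$, we conclude that $\tilde\theta-\theta_0=O_p(H^{-1/2})$. ∎
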